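# Exact local posterior queries at every coupling strength

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior distribution on a large graph is often needed at only a few nodes. For Gaussian graph priors and log-concave local likelihoods, we answer such queries exactly, at every coupling strength and without processing the whole graph. If weighted degrees are at most $\kappa$ and single-node posterior modes lie in $[-B,B]$, a joint draw at $r$ nodes takes expected work at most $r\{\kappa(B+\log r)\}^{C}$, where $C$ is an absolute constant. The bound is independent of the number of nodes, the numbers of neighbours and the smoothness of the likelihoods. Likelihoods enter only through one-dimensional draws, counted here as single operations, which can be obtained from unbiased estimates with a suitable envelope. The returned parameters, auxiliary variables and estimates follow the invariant law of the pseudo-marginal chain. The construction approximates a stationary history by a two-index array of ranges and then removes the approximation error. Lower bounds show that the work must grow at least polynomially in $\kappa$ and $B$, that mild bimodality destroys locality, and that a variance bound cannot replace the envelope.

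## 1. Introduction

A hierarchical model may have a parameter at every site of a large graph, although the scientific question involves only a few sites. The likelihood at a site may also be an integral that can only be estimated. Pseudo-marginal chains handle this by carrying an unbiased estimate in their state (Andrieu & Roberts, 2009). Under a Gaussian graph prior, Xu (2026) recovers selected records of such a chain without running all of it. The size-independent work bounds in that paper fix the number of updates per node, and on general bounded-degree graphs they require weak coupling. They therefore concern a short chain, whereas inference concerns its limit. We ask whether draws from the posterior itself can be localized, and what this costs when the prior smooths strongly.

Exact local sampling is best understood for finitely many spin values. Anand & Jerrum (2022) require spatial mixing to outpace the growth of the graph. Feng et al. (2025) and Liu et al. (2026a) trace Gibbs updates backwards under weak interactions. Davies & Tan (2026) reach the uniqueness threshold for antiferromagnetic two-spin systems of bounded degree. Liu et al. (2026b) treat systems with bounded coupling independence and marginals bounded below. Their work bound is polynomial in the degree, with an exponent that may depend on those two bounds, and is degree-free for hard-core and Ising models with fixed slack. These samplers read the local weights exactly, and their hypotheses exclude real-valued parameters.

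For real-valued parameters, the closest results are approximate. Random walks estimate one coordinate of a diagonally dominant linear system, and hence a Gaussian posterior mean (Andoni et al., 2019). Cui et al. (2024) bound marginal errors in diagonally dominant graphical models. Non-Gaussian likelihoods lead to nonlinear recursions with nested expectations. Multilevel fixed-point schemes solve these at polynomial cost, but their exponent grows as the contraction factor approaches one (Beck et al., 2023). For the special case of optimal stopping, the exponent of Chen & Goldberg (2018) grows with the required accuracy. Strong coupling makes the contraction weak and requires high accuracy at the same time.

We construct an exact local posterior sampler whose work is polynomial in the coupling strength on every graph (Theorem 1). The likelihoods may be any log-concave functions, including nonsmooth ones and ones that impose constraints. There is no burn-in or preprocessing, and the parameters need not be bounded. Querying all $n$ nodes gives an exact draw with expected work $n(\log n)^{O(1)}$ for fixed model bounds, however many edges there are.

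As in Xu (2026), ranges for unresolved values settle comparisons before those values are known. We index the ranges by a resolution and by the total weight of unsettled comparisons. Each cell of the resulting array follows from its predecessors by a contraction whose factor is independent of the coupling. A branching correction then removes all bias. This step follows the Taylor sampling of Davies & Tan (2026), with the mean of a randomized procedure in place of their deterministic approximation. A change of measure handles the unbounded Gaussian inputs.

Theorem 2 gives three lower bounds that delimit the result. The exponent produced by our proof is very large. We determine the type of complexity and do not propose a practical implementation.

## 2. Posterior targets and queries

### 2.1. Target distribution and local access

Consider a finite undirected graph with nodes $1,\ldots,n$ and edge weights $w_{jk}>0$. The posterior density is

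$$
\pi(\theta)\propto\Big\{\prod_j\ell_j(\theta_j)\Big\}\exp\Big\{-\frac12\sum_j\theta_j^2-\frac12\sum_{\{j,k\}}w_{jk}(\theta_j-\theta_k)^2\Big\}.\tag{1}
$$

Unequal node precisions reduce to this form by rescaling the smallest to one and absorbing the excess into the likelihoods.

An auxiliary variable $u_j\sim m_j(\cdot\mid\theta_j)$ gives a nonnegative estimate $\widehat\ell_j(\theta_j,u_j)$ with mean $\ell_j(\theta_j)$. The pseudo-marginal target $\widetilde\pi$ replaces each $\ell_j(\theta_j)$ in (1) by $\widehat\ell_j(\theta_j,u_j)m_j(\mathrm du_j\mid\theta_j)$. The *record* at $j$ is $(\theta_j,u_j,\widehat\ell_j(\theta_j,u_j))$. We assume the following, with $\kappa\ge2$ and $B\ge1$ known.

*Condition 1.* Each weighted degree $w_j=\sum_kw_{jk}$ is at most $\kappa$. At unit cost we can read $w_j$, or draw a neighbour $k$ with probability $w_{jk}/w_j$.

*Condition 2.* Each $\ell_j$ is log-concave, and the mode of $\ell_j(\theta)e^{-\theta^2/2}$ lies in $[-B,B]$.

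*Condition 3.* For every node $j$ and Gaussian density $\varphi$, we can sample from the law proportional to $\varphi(\theta)\widehat\ell_j(\theta,u)m_j(\mathrm du\mid\theta)\,\mathrm d\theta$ at expected cost at most $M\ge1$.

We call the last operation a *local draw*. It is a one-dimensional restricted Gaussian oracle (Lee et al., 2021). Suppose that $\widehat\ell_j\le\ell_j^{\max}\le M_0\ell_j$ for a known function $\ell_j^{\max}$ whose products with Gaussian densities can be sampled. Propose from $\varphi\ell_j^{\max}$, simulate $u$, and accept with probability $\widehat\ell_j/\ell_j^{\max}$. This gives a local draw from at most $M_0$ likelihood estimates on average.

### 2.2. Queries and computational work

Fix a list of $r$ distinct nodes. The sampler must return their records one at a time, with the joint law they have under $\widetilde\pi$. Exact real arithmetic, elementary functions, uniform draws and operations on an ordered dictionary have unit cost. The total work $W_{\rm total}$ includes every operation.

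Until Theorem 1, a local draw also counts as one unit. The letter $C$ denotes absolute constants that may change between occurrences. All functions are measurable, and separate calls to a procedure use independent internal randomness. The *error* of an estimate means its root mean square error.

## 3. Execution with nested ranges

### 3.1. Ranges for a monotone recursion

Let $P$ be a kernel on a state space with $P1=1-\epsilon$, where $0<\epsilon<1$. A draw from $P$ stops with probability $\epsilon$ and otherwise returns a state. For each state $s$, let $f_s:\mathbb R\to[-1/4,1/4]$ be monotone in a known direction, with Lipschitz constant $1-\epsilon$. We seek one coordinate of the unique bounded solution of

$$
x^*_s=f_s\{(Px^*)_s\}.\tag{2}
$$

We may take every $f_s$ to be nondecreasing. Indeed, let $\iota_s\in\{-1,1\}$ be its direction. Use states $(s,\varsigma)$ with $\varsigma=\pm1$, maps $t\mapsto\varsigma f_s(\varsigma\iota_st)$, and transitions to $(s',\varsigma\iota_s)$. The new solution is $\varsigma x_s^*$.

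Write $\mathcal L=P-I$ and $\mathcal G=\sum_{k\ge0}P^k$. We use the following maximum principle: for bounded $u$ and $t\ge0$,

$$
\mathcal Lu\ge0\ \text{ on }\{u>t\}\quad\Longrightarrow\quad u\le t.\tag{3}
$$

If this failed, we would have $0<\sup u\le(1-\epsilon)\sup u$.

Attach to $s$ a mark $\lambda$, uniform on $[-1/2,1/2]$. A bar will denote averaging over the mark. Let $z=z(s,\lambda)$ solve $z=f_s(z+\lambda)$. This threshold lies in $[-1/4,1/4]$, is nondecreasing in $\lambda$, and equals $x_s^*$ at $\lambda=(\mathcal Lx^*)_s$. Thus $q^*=\mathbf 1\{\lambda\le\mathcal Lx^*\}$ satisfies

$$
\mathcal Lx^*=\bar q^*-\tfrac12,\qquad q^*=1\ \text{ if }z<x^*,\qquad q^*=0\ \text{ if }z>x^*.\tag{4}
$$

Each marked state therefore poses one comparison between $x^*$ and a threshold.

We construct an array of cells $(i,j)$, $i,j\ge0$. A cell has scales $\tau=3^i6^{-j}$ and $\delta=36\tau$. It holds functions $x^\pm$ and $\alpha^\pm\ge0$ of the state, and functions $q^\pm\in[0,1]$ and $A>0$ of the marked state, such that

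$$
\mathcal Lx^\pm=\bar q^\pm-\tfrac12\mp\alpha^\pm.\tag{5}
$$

Here $[x^-,x^+]$ is an approximate range for $x^*$. The difference $\mu=q^+-q^-$ is the unsettled weight of a comparison, and $A$ will determine how often that comparison is examined.

For $i=0$, set $x^\pm=\pm1$, $q^+=1$, $q^-=0$, $\alpha^\pm=1/2+\epsilon$ and $A=1$. For $i\ge1$ and $j=0$, set $x^\pm=0$, $q^\pm=1/2$, $\alpha^\pm=0$ and $A=12^{-i}$.

Subscripts $a$, $b$ and $ab$ refer to cells $(i-1,j)$, $(i,j-1)$ and $(i-1,j-1)$, respectively. For $i,j\ge1$, put $K=216$ and choose any $A$ with

$$
(\mu_a+A_a)/K\le A-3A_b\le(\mu_a+3A_a)/K.\tag{6}
$$

Let $\sigma(t)=\min\{1,(1+t)_+/2\}$, and set

$$
c^+=\min(x_b^++\delta,\ x_a^++2\tau),\qquad c^-=\max(x_b^--\delta,\ x_a^--2\tau).
$$

Define $x^\pm$ by (5), with

$$
q^\pm=q_a^-+\mu_a\,\sigma\{(x^\pm-z)/\tau\},\qquad
\alpha^\pm=\bar A\,\{\pm(c^\pm-x^\pm)\}_+/\delta.\tag{7}
$$

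The right side of (5) is then continuous and nondecreasing in $x_s^\pm$. Solving for $x_s^\pm$ in terms of $(Px^\pm)_s$ gives a contraction, so there is a unique bounded solution.

**Lemma 1.** *Every cell with $i\ge1$ has the following properties.*

1. *$x^-\le x^+$ and $q_a^-\le q^-\le q^+\le q_a^+$.*
2. *$x^+\le x_a^++2\tau$ and $x^-\ge x_a^--2\tau$.*
3. *$q^\pm=1$ if $z\le x^\pm-3\tau$, and $q^\pm=0$ if $z\ge x^\pm+3\tau$.*
4. *If $j\ge1$, then $-2\delta\le\pm(x^\pm-x_b^\pm)\le\delta$.*
5. *$\alpha^\pm\le3\bar A$.*

*In cell $(m,m)$, $m\ge1$, we have $\|x^+-x^*\|_\infty\le6\epsilon^{-1}2^{-m}$.*

*Proof.* The five properties are immediate for $j=0$, and properties 3 and 5 also hold for $i=0$. We use induction and treat one of each pair of symmetric claims.

On $\{x^->x^+\}$ we have $q^-\ge q^+$, so $\mathcal L(x^--x^+)\ge0$. Property 1 follows from (3) and (7).

If $\mu_a>0$, then $q_a^+>0$, so $z<x_a^++3\tau_a=x_a^++\tau$. On $\{x^+>x_a^++2\tau\}$ we therefore have $q^+=q_a^+$ and $\alpha^+=0$. There $\mathcal L(x^+-x_a^+)=\alpha_a^+\ge0$, which proves property 2.

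If $z\le x^\pm-3\tau$, then $q^\pm=q_a^+$. Properties 1 and 2 give $z\le x_a^+-3\tau_a$, so this value is one. This proves property 3.

Since $3\tau+3\tau_b\le\delta$, property 3 gives $q^+\ge q_b^+$ on $\{x^+>x_b^++\delta\}$. Also $\alpha^+=0$ there, so (3) gives $x^+\le x_b^++\delta$. In the other direction, the induction hypothesis gives

$$
x_a^+\ge x_{ab}^+-2\delta/3\ge x_b^+-2\tau_b-2\delta/3=x_b^+-\delta.
$$

Hence $c^+\ge x_b^+-\delta$. On $\{x_b^+-x^+>2\delta\}$ it follows that $\alpha^+\ge\bar A\ge3\bar A_b\ge\alpha_b^+$, while $q^+\le q_b^+$. Applying (3) proves property 4. Then $c^+-x^+\le3\delta$, which proves property 5.

Subtracting the two equations (5) gives

$$
\mathcal G\bar\mu=\mathcal G(\alpha^++\alpha^-)-(x^+-x^-)\le6\,\mathcal G\bar A.
$$

By (6), the numbers $\Phi_{ij}=\|\mathcal G\bar A\|_\infty$ therefore satisfy $\Phi_{ij}\le3\Phi_{i,j-1}+\Phi_{i-1,j}/24$. Induction from the boundary yields $\Phi_{ij}\le\epsilon^{-1}6^j12^{-i}$.

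By (4) and property 3, $q^+\ge q^*$ where $x^+>x^*+3\tau$, and $q^+\le q^*$ where $x^+<x^*-3\tau$. Apply (3) to $x^*-x^+$ and to $x^+-\mathcal G\alpha^+-x^*$. This gives

$$
-3\tau\le x^+-x^*\le3\tau+3\Phi_{ij}.
$$

In cell $(m,m)$, $\tau=2^{-m}$ and $\Phi_{mm}\le\epsilon^{-1}2^{-m}$. ∎

### 3.2. Work of evaluating the ranges

Fix an exponent $p\ge3$. A function has *price* $W\ge1$ if, at every argument and for every $0<\eta\le1$, it can be estimated with error $\eta$ at expected cost at most $W\eta^{-p}$. A fixed, explicit Lipschitz function of boundedly many functions of price $W$ has price $CW$. This covers products of bounded functions, since estimates can be clipped to known ranges.

**Lemma 2.** *For each $J\ge1$ there is an exponent $p$ with the following property. Let $H$ be a subprobability kernel from states to marked states, with expected cost at most $W$ per draw. Let $e$ be a vector of at most $C_0$ functions of price $W$, and suppose that $d=H\{\phi(d,e)\}$. Assume that $\phi$ takes at most $C_0$ operations to evaluate, that it has Lipschitz constants $1-1/J$ in $d$ and $C_0$ in $e$, and that $|d|,|\phi(d,e)|\le C_0$. Then $d$ has price $C_1W$, where $C_1$ depends only on $J$ and $C_0$.*

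This is a multilevel fixed-point estimate of the kind used by Beck et al. (2023), building on Giles (2008). Its proof is in Supplementary Material, §S1. We apply it only with $J=1+18K$, so $p$ is an absolute constant.

**Proposition 1.** *Let $N\ge\max(2,1/\epsilon)$. Suppose that a draw from $P$ has bounded cost. Suppose also that, for $|t|\le1$ and $0<\eta\le1$, $f_s(t)$ can be estimated with error $\eta$ at expected cost $N\eta^{-2}$. Then $x_s^*$ can be estimated with error $\eta$ at expected cost $(N/\eta)^C$.*

*Proof.* For $i\ge1$, define

$$
\beta^\pm=\frac{q^\pm-q_a^\pm}{A}\mp\frac{\alpha^\pm}{\bar A}\pm\frac{A_a}{A}\frac{\alpha_a^\pm}{\bar A_a},
\qquad\text{so that}\qquad
\mathcal L(x^\pm-x_a^\pm)=\overline{A\beta^\pm}.
$$

We have $\mu\le\mu_a\le KA$ and $A_a\le KA$, so $|\beta^\pm|\le C$. Also $A\ge K^{-i}$. Say that a cell has *cost* $W$ if the following two statements hold.

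- The functions $z/\tau$, $x^\pm/\tau$, $\log A$, $\mu/A$, $\alpha^\pm/\bar A$ and, for $i\ge1$, $\beta^\pm$ have price $W$.
- At each marked state, a coin with success probability $5^{-i-j}A$ can be flipped at expected cost at most $W$ times that probability.

To estimate $z$, iterate $z\leftarrow f_s(z+\lambda)$ for $C\epsilon^{-1}\log(2/\eta)$ steps, using clipped estimates with error $\epsilon\eta/2$. Thus $z$ has price $CN^4$. The other listed functions are known constants in boundary cells, so those cells have cost $C^{i+j+1}N^4$.

Suppose now that cells $a$, $b$ and $ab$ have cost $W$, and put $W'=W+N+(5K)^{i+j}$. We show that cell $(i,j)$ has cost $CW'$.

*The coin.* Estimate $\mu_a/A_a$ with error one, clip the result to $[0,K]$, add two and divide by $K$. Call the outcome $Y\in[2/K,2]$. We choose

$$
A=3A_b+A_a\,\mathrm E(Y),
$$

which satisfies (6). With probability $3/5$, flip the coin of cell $b$. Otherwise flip the coin of cell $a$ and, only after a success, generate $Y$ and keep the success with probability $Y/2$. The success probability is $5^{-i-j}A$. Because $A_a\le KA$ and $A\ge K^{-i}$, the expected cost is at most $CW'$ times this probability.

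Averaging copies of $Y$ shows that $\mathrm E(Y)$ has price $CW$. The functions $\log A$, $A_a/A$ and $A_b/A$ are Lipschitz in $\log A_a$, $\log A_b$ and $\mathrm E(Y)$. They, and hence $\mu_a/A$, have price $CW$.

*The kernel.* Let $\Lambda=5^{i+j}J/\delta$. Starting at $s$, repeat the following step. With probability $1/(1+\Lambda)$, move or stop according to $P$. Otherwise draw a mark and flip the new coin, returning the current marked state on success. Call the resulting kernel $H$. First-step analysis shows that, for bounded $\phi$, the function $u=H\phi$ is the unique bounded solution of

$$
\delta\,\mathcal Lu=J\,\overline{A(u-\phi)}.\tag{8}
$$

The expected number of moves is at most $1/\epsilon$. There is at most one success, so all the flips together have expected cost at most $CW'$.

*The fixed point.* Consider the plus sign; the minus sign is symmetric. Let

$$
d=(x^+-x_a^+-x_b^++x_{ab}^+)/\delta.
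$$

Lemma 1 gives $|d|\le3$. Moreover $\delta\mathcal Ld=\overline{A\psi}$, where $\psi=\beta^+-(A_b/A)\beta_b^+$ is bounded by an absolute constant. Properties 2 and 4 give $x^+\le c^+$, so the positive part in (7) can be omitted:

$$
\psi=\frac{\mu_a}{A}\Big\{\sigma\Big(\frac{x^+-z}{\tau}\Big)-1\Big\}+\frac{x^+-c^+}{\delta}+\frac{A_a}{A}\frac{\alpha_a^+}{\bar A_a}-\frac{A_b}{A}\beta_b^+.
$$

Substitute $x^+/\tau=(x_a^++x_b^+-x_{ab}^+)/\tau+36d$. This expresses $\psi$ as a Lipschitz function of $d$ and of boundedly many functions of price $CW$. With $\mu_a/A$ clipped to $[0,K]$, its slope in $d$ lies in $[1,J]$. Equation (8) gives $d=H(d-\psi/J)$, so $d$ has price $CW'$ by Lemma 2. The remaining functions of the cell follow by Lipschitz operations.

Every cell therefore has cost $C^{i+j+1}N^4$. Take $m=\lceil\log_2(7N/\eta)\rceil$ and estimate $x^+/\tau$ in cell $(m,m)$ with error one. Lemma 1 completes the proof. ∎

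### 3.3. Removing the approximation error

For $N\ge2$, call a complex number $a$ *$N$-estimable* if a procedure of expected cost at most $N$ returns an unbiased estimate of modulus at most $N$. Sums and products of boundedly many such numbers are $N^C$-estimable. So are their averages under a law that can be sampled at expected cost $N$.

**Lemma 3.** *Let $a$ be $N$-estimable.*

*(a) If $l+1/N\le a\le u-1/N$ for known $l,u\in[-N,N]$, then $a$ has an unbiased estimate in $\{l,u\}$ of expected cost $N^C$.*

*(b) If $|a|\ge1/N$, then $1/a$ is $N^C$-estimable.*

*(c) Suppose that $a$ is real, $|a|\le X+1$ and $2\le X\le N_0\le N$. Let $g$ be holomorphic near the rectangle $\{|\mathrm{Re}\,w|\le X+2,\ |\mathrm{Im}\,w|\le1\}$, with $N_0$-estimable values there. Then $g^{(k)}(a)/k!$ has an unbiased estimate of modulus at most $5N_0^23^k$ and expected cost $(k+1)N^C$.*

These are Bernoulli factory constructions in the manner of Nacu & Peres (2005); see §S2.

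Let $T$ be a Markov kernel with bounded cost per draw, and put $\rho=1-\epsilon$. Let each $g_s$ be monotone in a known direction, 1-Lipschitz on $\mathbb R$, and holomorphic near the strip $|\mathrm{Im}\,w|\le1$. Writing $g(h)_s=g_s(h_s)$, consider the bounded solution of

$$
h=\xi+\rho\,Tg(h).\tag{9}
$$

**Proposition 2.** *Suppose that $1/\epsilon\le N$ and $|g_s(0)|\le N$, that $\xi_s$ is $N$-estimable, and that $g_s(w)$ is $(N+|w|)^C$-estimable on the strip. Then $h_s$ and $g_s'(h_s)$ are $N^C$-estimable.*

*Proof.* We have $\|h\|_\infty\le X=2N^2$. Let $D=4(N+X)$, and let $[\,\cdot\,]_X$ denote clipping to $[-X,X]$. Then $x^*=\rho^{1/2}g(h)/D$ solves (2) with

$$
P=\rho^{1/2}T,\qquad f_s(t)=\rho^{1/2}g_s([\xi_s+Dt]_X)/D.
$$

Averaging estimates of $\xi_s$, and then of $g_s$, verifies the hypothesis of Proposition 1 with $N^C$ in place of $N$. Let $\tilde x_s$ be the *mean* of its output at error $\eta/D$, after clipping to $[-1/4,1/4]$. Set $y=\xi+DP\tilde x$. This function is deterministic, satisfies $\|y-h\|_\infty\le\eta$, and has $(N/\eta)^C$-estimable values.

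Put $c_0=\xi+\rho Tg(y)-y$ and $c_k=\rho g^{(k)}(y)/k!$ for $k\ge1$. For $\eta<1$, Taylor expansion gives

$$
h-y=c_0+T\sum_{k\ge1}c_k(h-y)^k,\qquad |c_0|\le2\eta,\quad|c_1|\le1-\epsilon.\tag{10}
$$

Lemma 3 supplies real unbiased estimates with

$$
|\hat c_0|\le3\eta,\qquad|\hat c_1|\le1-\epsilon/2,\qquad|\hat c_k|\le N_1^k\quad(k\ge2),
$$

at expected cost $(k+1)(N/\eta)^C$. Here $N_1=N^C$ does not depend on $\eta$. Choose $\gamma=\epsilon/(16N_1^2)$ and $\eta=\epsilon\gamma/8$. Define probabilities $p_0=5\epsilon/12$, $p_1=1-\epsilon/2$ and $p_k=\epsilon4^{-k}$ for $k\ge2$. Then $|\hat c_k|\gamma^{k-1}\le p_k$ for every $k$.

At state $s$, draw $k$ with probability $p_k$. If $k=0$, return $\hat c_0/(\gamma p_0)$. Otherwise draw $s'$ from $T$, and return $\hat c_k(s')\gamma^{k-1}/p_k$ times the product of $k$ independent recursive outputs at $s'$.

The output lies in $[-1,1]$. The mean number of children is $\sum kp_k=1-11\epsilon/36$, so the recursion terminates with expected cost $N^C$. Its mean is a fixed point of

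$$
u\mapsto c_0/\gamma+T\sum_{k\ge1}c_k\gamma^{k-1}u^k.
$$

This map contracts the unit ball of the supremum norm, with factor at most $\sum kp_k$. By (10), $(h-y)/\gamma$ is a fixed point in that ball, so it equals the mean. Thus $h_s$ is $N^C$-estimable, and Lemma 3(c) gives the claim for $g_s'(h_s)$. ∎

## 4. Work bounds for posterior queries

### 4.1. An auxiliary Gaussian field

Put $\epsilon=1/(5\kappa)$ and $\vartheta=\epsilon^{-1/2}\theta$. Write the prior precision of $\vartheta$ as $I-\Sigma$. The matrix $\Sigma$ has nonnegative entries and row sums $\rho=1-\epsilon$. The absolute row sums of $I-\Sigma$ are at most $1/2$, so the eigenvalues of $\Sigma$ lie in $[1/2,\rho]$.

Condition on the parameters already returned, and let $v$ be the next requested node. Let $N$ be $B/\epsilon$ plus the largest $|\vartheta_j|$ already returned, if any. At an answered node, let $\nu_j$ be unit mass at its value. At every other node, let $\nu_j(\mathrm d\vartheta)=\ell_j(\epsilon^{1/2}\vartheta)e^{-\vartheta^2/2}\mathrm d\vartheta$. Write $Z_j(t)=\int e^{t\vartheta}\nu_j(\mathrm d\vartheta)$.

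We use a Hubbard–Stratonovich field $h\in\mathbb R^n$ and one further variable $y\in\mathbb R$. Give $(h,y,\vartheta_v)$ the density proportional to

$$
\ell_v(\epsilon^{1/2}\vartheta_v)\Big\{\prod_{j\ne v}Z_j(h_j)\Big\}
\exp\Big\{-\tfrac12h^{\mathsf T}\Sigma^{-1}h+\tfrac12h_v^2-(h_v-y)^2-(y-\vartheta_v)^2\Big\}.\tag{11}
$$

Integrating out $y$ turns the last three terms of the exponent into $h_v\vartheta_v-\vartheta_v^2/2$. Expanding the $Z_j$ and integrating out $h$ then leaves $\exp(\vartheta^{\mathsf T}\Sigma\vartheta/2)\prod_j\nu_j(\mathrm d\vartheta_j)$. Thus $\vartheta_v$ has its required conditional law. Given $y$, it takes one local draw.

It remains to sample the marginal density $e^{-F(y)}$, which satisfies

$$
F'(y)=4y-2\,\mathrm E(h_v\mid y)-2\,\mathrm E(\vartheta_v\mid y).\tag{12}
$$

Set $g_j=Z_j'/Z_j$ for $j\ne v$, and $g_v(t)=2y-t$.

**Lemma 4.** *For $j\ne v$, the function $g_j$ is nondecreasing and 1-Lipschitz, with $|g_j(0)|\le N$. It is holomorphic near $|\mathrm{Im}\,w|\le1$, where $g_j(w)$ is $(N+|w|)^C$-estimable. The mean $\mathrm E(\vartheta_v\mid y)$ is $(N+|y|)^C$-estimable.*

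The proof in §S3 obtains bounded estimates from local draws at nearby tilts.

**Lemma 5.** *The mean $\mathrm E(h_v\mid y)$ is $(N+|y|)^C$-estimable.*

*Proof.* The law of $h$ given $y$ is invariant for the Langevin diffusion

$$
\mathrm dh=\{\Sigma g(h)-h\}\,\mathrm dt+(2\Sigma)^{1/2}\,\mathrm d\mathcal W,
$$

where $\mathcal W$ is standard Brownian motion. On states $s=(j,t)$, its stationary version satisfies

$$
h=\Sigma^{1/2}\zeta+\rho\,Tg(h).\tag{13}
$$

Here the $\zeta_j$ are independent stationary Ornstein–Uhlenbeck processes of unit variance. The kernel $T$ moves to node $k$ with probability $\Sigma_{jk}/\rho$ and goes back by a standard exponential time.

The series $\Sigma^{1/2}=\sum_k\binom{1/2}{k}(\Sigma-I)^k$ can be sampled by choosing $k$ with probability $2^{-k-1}$ and taking $k$ signed steps according to $2(\Sigma-I)$. From any $s$, at bounded expected cost, this gives a state $s^*$ and a weight $|\omega|\le2$ with $\mathrm E(\omega u_{s^*})=(\Sigma^{1/2}u)_s$ for every $u$.

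Let $h^R$ be the bounded solution of (13) with $\zeta$ clipped to $[-R,R]$. For every fixed realization of $\zeta$, Proposition 2 shows that $h_s^R$ and $g_s'(h_s^R)$ are $(N+|y|+R)^C$-estimable. Contraction gives

$$
\sup_s\mathrm E|h_s^R-h_s|\le2\epsilon^{-1}\,\mathrm E(|\zeta_{(v,0)}|-R)_+\to0\qquad(R\to\infty).
$$

Write $\chi^R=\operatorname{sgn}(\zeta)\mathbf 1\{|\zeta|>R\}$. For finite $R_1$,

$$
h^{R_1}=h^0+\int_0^{R_1}\sum_{k\ge0}\big[\rho\,T\operatorname{diag}\{g'(h^R)\}\big]^k\,\Sigma^{1/2}\chi^R\,\mathrm dR.
$$

To verify this, apply the chain rule to the Picard iterates of the clipped equation, which are Lipschitz in $R$. The iterates converge uniformly, $g'$ is continuous, and the $k$th term is bounded by $2\rho^k$. Dominated convergence gives the formula.

Now draw $k$ with probability $(\epsilon/2)(1-\epsilon/2)^k$. Run $T$ from $s_0=(v,0)$ to obtain $s_1,\ldots,s_k$, and draw $(s^*,\omega)$ from $s_k$. None of these choices depends on $\zeta$. Let $R=U|\zeta_{s^*}|$, where $U$ is independent and uniform on $(0,1)$. Taking expectations and letting $R_1\to\infty$ gives

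$$
\mathrm E(h_v\mid y)=h^0_{s_0}+\frac2\epsilon\,\mathrm E\Big\{\omega\,\zeta_{s^*}\prod_{l=1}^k\frac{\rho\,g_{s_l}'(h_{s_l}^R)}{1-\epsilon/2}\Big\}.\tag{14}
$$

The only unbounded factor is $\zeta_{s^*}$. Draw it instead from the size-biased density $|t|e^{-t^2/2}/2$, and replace that factor by $(2/\pi)^{1/2}\operatorname{sgn}(\zeta_{s^*})$. The rest of $\zeta$ keeps its conditional law. Generate its values when first requested, conditionally on the nearest stored times at the same node.

Given $\zeta$ and the choices above, Lemma 3(a) supplies independent unbiased estimates in $\{-1,1\}$ for the $k$ factors in the product. The resulting estimate of the second term of (14) has modulus at most $4/\epsilon$. Its expected cost is $(N+|y|)^C$, because $\mathrm E(k)\le2/\epsilon$ and $R$ is independent of $k$ with Gaussian tails. Proposition 2 handles the deterministic term $h^0_{s_0}$. ∎

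### 4.2. Query execution and correctness

**Lemma 6.** *Suppose that $F''\ge1/N$ and that $F'(y)$ is $(N+|y|)^C$-estimable for every real $y$. Then the density proportional to $e^{-F}$ can be sampled exactly at expected cost $N^C$.*

The proof in §S4 uses rejection with Poisson thinning (Beskos et al., 2006). Chen et al. (2026) give a related rejection method that also uses only derivatives.

> **Algorithm 1.** *Posterior query execution.*
>
> For each requested node $v$, in order:
>
> 1. Update $N$ from the parameters already returned.
> 2. Draw $y$ by Lemma 6. Obtain each estimate of $F'$ from (12) and Lemmas 4 and 5, with a fresh process $\zeta$.
> 3. Make a local draw at $v$ with Gaussian factor $\exp\{-(\epsilon^{-1/2}\theta-y)^2\}$.
> 4. Return its record and store its parameter.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under Conditions 1–3, for every finite graph and every fixed list of $r$ distinct nodes, Algorithm 1 terminates almost surely. The returned records have exactly their joint law under $\widetilde\pi$, and*

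$$
\mathrm E(W_{\rm total})\le Mr\,\{\kappa(B+\log r)\}^{C}.
$$

*Proof.* Each $\log Z_j(t)-t^2/2$ is concave by Lemma 4. Also $\Sigma^{-1}-I\succeq\epsilon I$, and the quadratic form $\epsilon h_v^2/2+(h_v-y)^2-\epsilon y^2/4$ is nonnegative. Hence (11) remains log-concave after multiplication by $e^{\epsilon y^2/4}$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $F''\ge\epsilon/2$.

By (12) and Lemmas 4–6, with $2N$ in the last lemma, step 2 is exact and has expected cost $N^C$. Step 3 therefore gives $\theta_v$ its posterior law conditional on the earlier answers. It gives $u_v$ the conditional law proportional to $\widehat\ell_v(\theta_v,u)m_v(\mathrm du\mid\theta_v)$. Under $\widetilde\pi$, the auxiliary variables are independent given $\theta$ and have these laws. The chain rule proves correctness.

It remains to average over $N$. With no answered nodes, $N=5\kappa B$. In that case, $F''\ge\epsilon/2$ and $|F'(0)|\le N^C$ bound every fixed moment of $y$ by a power of $N$. Lemma 4 then gives $|\mathrm E(\theta_v)|\le(\kappa B)^C$ for every node $v$.

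By Prékopa's theorem, each marginal of (1) is a log-concave multiple of the standard normal density. Hence $\operatorname{pr}(|\theta_v-\mathrm E\theta_v|>t)\le2e^{-t^2/2}$. A union bound over the requested nodes gives $\mathrm E(N^C)\le\{\kappa(B+\log r)\}^{C'}$ at every request, for an absolute $C'$. Sum over the requests and charge $M$ for each local draw. ∎

### 4.3. Lower bounds

In parts (a) and (b) below, the sampler knows the graph, and inspecting a node reveals its whole likelihood function.

**Theorem 2.** *The following statements concern exact samplers answering a single query.*

*(a) For all $\kappa\ge2$ and $B\ge1$, every sampler for Gaussian likelihoods under Conditions 1 and 2 inspects at least $\kappa B^2/C$ nodes on average in some model.*

*(b) Let each likelihood be either $\cosh(a\theta)$ or $e^{a\theta}$, for a fixed $a>0$. If $a<1$, expected work independent of $n$ is attainable for every $\kappa$. If $a^2>1+1/\kappa$, every sampler inspects $\Omega(n)$ nodes on average in some model satisfying Condition 1.*

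*(c) Suppose that Condition 3 is replaced by access to simulated, nonnegative unbiased estimates of relative variance at most one. Then no sampler has finite expected work in every model, even for $n=1$.*

In (b), the single-node posterior $\cosh(a\theta)e^{-\theta^2/2}$ is bimodal exactly when $a>1$. Thus arbitrarily mild bimodality can prevent local sampling once the coupling is strong. The proofs compare models that few inspections can distinguish; they are given in §S5.

## 5. Discussion

Under Conditions 1–3, exact local posterior sampling has no critical coupling strength. By Theorems 1 and 2(a), the worst-case work for one node lies between two polynomials in $\kappa$ and $B$. Dense graphs are covered as well as paths, because neighbours are sampled and never enumerated.

The guarantee differs in kind from that of Xu (2026). We reproduce the joint law of stationary records, and do not recover a prescribed trajectory from its random inputs. The realized values can depend on the request order, although their law does not.

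The sufficient condition for local draws in §2.1 includes bounded estimators of likelihoods that are bounded below on a compact support. It excludes log-normal estimation noise. The proof also relies on exact arithmetic and on scalar node parameters. It remains to find the best exponent, to decide whether the logarithm of $r$ is needed, and to treat vector-valued parameters.

## Supplementary material

### S1. Multilevel fixed-point bound

*Proof of Lemma 2.* Put $\gamma=1-1/(4J)$, $\eta_k=C_0\gamma^k$ and $n_t=\lceil576J^3\gamma^{-3t}\rceil$. Choose $p\ge3$ so that $\sum_{t\ge0}n_t\gamma^{p(t+1)}\le1/3$. This choice depends only on $J$.

We construct estimates $\hat d_k$ with error at most $\eta_k$ at every state, starting from $\hat d_0=0$. Let $\hat\phi_l=\phi(\hat d_l,\hat e)$, where $\hat e$ is accurate enough to contribute error at most $\eta_l/(2J)$. Then $\hat\phi_l$ has error at most $\{1-1/(2J)\}\eta_l$. Set $\hat\phi_{-1}=0$.

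Define $\hat d_{k+1}$ as the sum over $l=0,\ldots,k$ of the average of $n_{k-l}$ independent copies of $\hat\phi_l-\hat\phi_{l-1}$. Each copy is evaluated at its own draw from $H$, and is zero if that draw stops. The means telescope, so the bias is at most $\{1-1/(2J)\}\eta_k$. Each copy has root mean square at most $3\eta_l$, so the variance is at most

$$
9\eta_k^2\sum_{t\ge0}\gamma^{-2t}/n_t\le\{\eta_k/(4J)\}^2.
$$

The error is therefore at most $\eta_{k+1}$.

The expected costs $t_k$, maximized over states, satisfy

$$
t_{k+1}\le\sum_{l=0}^kn_{k-l}\big(t_l+t_{l-1}+C_2W\gamma^{-pl}\big),
$$

where $t_{-1}=0$ and $C_2\ge t_0$ depends only on $J$ and $C_0$. The choice of $p$ gives $t_k\le C_2W\gamma^{-pk}$ by induction. Taking the first $k$ with $\eta_k\le\eta$ proves the lemma. ∎

### S2. Bounded unbiased estimates

We use the following theorem of Huber (2016). Given independent coins of unknown bias $t$, and known $D>1$ and $\gamma\in(0,1)$ with $Dt\le1-\gamma$, a coin of bias $Dt$ can be generated from at most $9.5D/\gamma$ flips on average.

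*Proof of Lemma 3.* (a) One estimate gives a coin of bias $(a+N)/(2N)$. Amplify it to $(a+N)/(u+N)$, take the complement, and amplify again to $(u-a)/(u-l)$. Both factors are at most $N^2$, and both margins are at least $1/(2N^2)$. Return $l$ on success and $u$ otherwise.

(b) The number $b=|a|^2$ is estimable as a product, and it suffices to estimate $1/b$. Let $D=2N^2$ and $\gamma=1-D^{-2}$. Since $1/2\le1-b/D\le1-2D^{-2}$, part (a) gives coins of bias $(1-b/D)/\gamma$. Draw $k$ with probability $(1-\gamma)\gamma^k$. Return $D$ if $k$ such coins all succeed, and zero otherwise. The mean is $D^{-1}\sum_k(1-b/D)^k=1/b$.

(c) Apply Cauchy's formula on the boundary of the rectangle:

$$
\frac{g^{(k)}(a)}{k!}=\frac1{2\pi\mathrm i}\oint\frac{g(w)}{(w-a)^{k+1}}\,\mathrm dw.
$$

This boundary has length at most $10N_0$, and $|w-a|\ge1$ on it. By (b) and then (a), the real and imaginary parts of $1/(w-a)$ have unbiased estimates in $\{-2,2\}$. Together they give an estimate of modulus less than three. Draw $w$ uniformly on the boundary, and multiply $k+1$ independent such estimates by an estimate of $g(w)$ and the contour weight. The modulus is at most $(10N_0/2\pi)N_03^{k+1}\le5N_0^23^k$. ∎

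### S3. Local means from local draws

*Proof of Lemma 4.* At an answered node, $g_j$ is a known constant. Otherwise let $\mathrm E_t$ denote expectation under the law proportional to $e^{t\vartheta}\nu_j(\mathrm d\vartheta)$, which one local draw samples.

A log-concave multiple of $e^{-\vartheta^2/2}$ has mean square distance at most one from its mode, by integration by parts. Thus $0\le g_j'(t)=\operatorname{var}_t(\vartheta)\le1$. For $t=0$, the mode lies between zero and the rescaled mode in Condition 2. Hence $|g_j(0)|\le\epsilon^{-1/2}B+1\le N$.

The variance bound gives $|\m{E}_te^{\mathrm iu\vartheta}|\ge1-u^2/2$. Therefore

$$
g_j(t+\mathrm iu)=\mathrm E_t(\vartheta e^{\mathrm iu\vartheta})\big/\mathrm E_t(e^{\mathrm iu\vartheta})
$$

is holomorphic for $|u|<2^{1/2}$. For $|u|\le1$, Lemma 3(b) handles the denominator.

For the numerator, put $\gamma=1/(N+|t|+2)$ and write

$$
\mathrm E_t(\vartheta e^{\mathrm iu\vartheta})=\sum_\pm\frac{Z_j(t\pm\gamma)}{Z_j(t)}\,\mathrm E_{t\pm\gamma}\big(\vartheta e^{\mathrm iu\vartheta-\gamma|\vartheta|}\mathbf 1\{\pm\vartheta>0\}\big).
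$$

The integrands are bounded by $1/\gamma$. The ratios satisfy the bridge identity of Bennett (1976),

$$
\frac{Z_j(t\pm\gamma)}{Z_j(t)}=\frac{\mathrm E_t\min(1,e^{\pm\gamma\vartheta})}{\mathrm E_{t\pm\gamma}\min(1,e^{\mp\gamma\vartheta})}.
$$

Since $\mathrm E_{t\pm\gamma}|\vartheta|\le1/\gamma$, Jensen's inequality bounds this denominator below by $e^{-1}$. Lemma 3(b) applies again.

The same argument, with $\nu_j$ replaced by $\ell_v(\epsilon^{1/2}\vartheta)e^{-\vartheta^2}\mathrm d\vartheta$ and $t=2y$, treats $\mathrm E(\vartheta_v\mid y)$. ∎

### S4. Sampling from an estimable derivative

*Proof of Lemma 6.* Since $|F'(0)|\le N^C$ and $F''\ge1/N$, there is a known $R=N^C$ with $F'\ge2$ on $[R,\infty)$ and $F'\le-2$ on $(-\infty,-R]$. Define

$$
\psi(t)=\{Rt+(R^2t^2+4)^{1/2}+2\}/(2R).
$$

Then $\psi(t)-\psi(-t)=t$ and $t_++1/R\le\psi(t)\le t_++2/R$. Define two intensities by

$$
\varphi_\pm(t)=\begin{cases}\psi\{\pm F'(t)\},&|t|\le R,\\ \pm F'(t)-1,&\pm t>R,\\ 0,&\pm t<-R.\end{cases}
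$$

Propose $y$ from the density proportional to $\exp\{-(|y|-R)_+\}$, and accept with probability

$$
a(y)=\exp\Big\{-\int_{-\infty}^y\varphi_+(t)\,\mathrm dt-\int_y^\infty\varphi_-(t)\,\mathrm dt\Big\}.
$$

We have $-(\log a)'(y)=F'(y)-\operatorname{sgn}(y)\mathbf 1\{|y|>R\}$, so accepted values have density proportional to $e^{-F}$.

The two integrals involve only $|t|\le\max(R,|y|)$. Apply Lemma 3(c) to $(w^2+4)^{1/2}$ at $RF'(t)$. This shows that the intensities are $(N+|y|)^C$-estimable on that interval. Each is either known to vanish or is at least $1/R$.

Choose a known $D=(N+|y|)^C$ exceeding both intensities by at least one. Lemma 3(a) gives coins of bias $\varphi_\pm(t)/D$. Thin a Poisson process of rate $D$ on the interval, using $\varphi_+$ to the left of $y$ and $\varphi_-$ to the right. Accept if no point remains. One trial has expected cost $N^C$, because the proposal has exponential tails.

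At the minimizer of $F$, the integrands are at most $2/R$ and vanish outside $[-R,R]$, so $a\ge e^{-4}$. On $[-R,R]$ we have $|(\log a)'|\le N^C$. Hence $a\ge e^{-5}$ on a subinterval of length $N^{-C}$, where the proposal density is $1/(2R+2)$. The expected number of trials is at most $N^C$, and Wald's identity completes the proof. ∎

### S5. Lower bounds

*Proof of Theorem 2.* (a) Take a star with centre $v$, $m$ leaves and edge weights $\kappa/m$. Set $\ell_v=1$, and give leaf $j$ the likelihood $\exp\{-(\theta-y_j)^2/2\}$. Under two hypotheses, let the $y_j\in\{-2B,2B\}$ be independent with mean $2\kappa^{-1/2}$ or $-2\kappa^{-1/2}$. Conditions 1 and 2 hold for every realization.

Integrating out the leaves shows that, as $m\to\infty$, the posterior of $\theta_v$ tends to the normal law with mean $\pm\kappa^{1/2}/(1+\kappa)$ and variance $1/(1+\kappa)$. For large $m$, the two output laws therefore differ in total variation by at least $1/C$. Each newly inspected leaf contributes Kullback–Leibler divergence at most $C/(\kappa B^2)$. The chain rule and Pinsker's inequality give the bound.

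(b) If $a<1$, both likelihoods become log-concave after multiplication by $e^{-a^2\theta^2/2}$. Node precision $1-a^2>0$ remains, and local draws are from mixtures of at most two Gaussians. Theorem 1 applies after rescaling.

If $a^2>1+1/\kappa$, take the complete graph with weights $\kappa/n$ and all likelihoods $\cosh(a\theta)$. Expand each likelihood as an average of $e^{a\varsigma_j\theta}$ over $\varsigma_j=\pm1$, and let $\bar\varsigma$ be the mean label. Integrating out $\theta$ gives the labels weight

$$
\exp\Big\{\frac{a^2\kappa}{1+\kappa}\,\frac{n\bar\varsigma^2}{2}\Big\}.
$$

This is the Curie–Weiss model at inverse temperature greater than one. Thus $\bar\varsigma$ converges in law to $\pm m_*$, with equal probabilities, for some $m_*>0$ (Ellis, 1985). By exchangeability, two labels are asymptotically independent given this limit, and have it as their mean.

Given the labels, $\theta_v$ is Gaussian with mean $a(\varsigma_v+\kappa\bar\varsigma)/(1+\kappa)$ and variance tending to $1/(1+\kappa)$. Changing the likelihood at a node $u\ne v$ to $e^{a\theta}$ conditions on $\varsigma_u=1$. This gives the positive limit probability $(1+m_*)/2$, and so raises $\operatorname{pr}(\theta_v>0)$ from $1/2$ by at least some $c>0$ for all large $n$. Runs on the two models agree until $u$ is inspected. In the unchanged model, each $u\ne v$ must therefore be inspected with probability at least $c$.

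(c) Restrict $\theta$ to $[-1,1]$, and let $u$ be uniform on $(0,1)$. For $0<t<1$, compare the estimators $1$ and $1+t^{-1/2}\mathbf 1\{u<t\}(1+\theta)/2$. Both have log-concave means and relative variance at most one. The two posteriors differ in total variation by at least $t^{1/2}/C$.

Coupled runs agree until some simulated $u$ falls below $t$. If $W$ is the number of estimates used in the first model, this has probability at most $t\,\mathrm E(W)$. Hence $\mathrm E(W)\ge t^{-1/2}/C$ for every $t$, and $\mathrm E(W)=\infty$. ∎
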